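\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\bf Normal Modes in Random Matrix Spectra\\ Beyond the Harmonic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Gaussian $\beta$-ensemble of $N$ levels at any fixed $\beta>0$ and study its true normal modes, i.e., the eigenvectors of the covariance matrix $D$ of the ordered levels. In the harmonic approximation $(\beta ND)^{-1}$ has the eigenvalues $1,2,\ldots,N$. We prove that its true eigenvalues obey $|\mu_k-k|\le Ck^{3/2}N^{-1/2}$ for all $k$, and $\mu_k-k\ge ck^{3/2}N^{-1/2}$ for $k\ge CN^{1/3}$, with positive constants depending only on $\beta$. The normal mode spectrum is thus linear to leading order precisely when $k=o(N)$. For $k\ll N^{1/3}$ the $k$-th mode is asymptotically a Chebyshev polynomial of the second kind. For $N^{1/3}\ll k\ll N$, most modes with index between $k/2$ and $k$ are nearly orthogonal to the harmonic mode of the same index.
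\end{abstract}

\section{Introduction}

The levels of a Gaussian random matrix are distributed like repelling charges on a line in a harmonic well \cite{dyson}. The repulsion has long range, so the fluctuations of the levels are collective. Andersen, Jackson and Pedersen \cite{ajp} described them by expanding the energy of the charges to second order about its minimum. They found that the resulting normal modes have a linear spectrum and tend to Chebyshev polynomials for large matrices. At a fixed value of Dyson's index $\beta$, however, this expansion has no small parameter: each spacing fluctuates by a finite fraction of its mean.

The harmonic problem is now well understood. Its integer spectrum goes back to Calogero and coworkers \cite{abcop}. It becomes exact as $\beta\to\infty$ at fixed $N$ \cite{de,av}, and its modes are the polynomials dual to the Hermite polynomials \cite{ahv,gk}. At fixed $\beta$, Chebyshev polynomials diagonalise the limiting covariance of smooth linear statistics \cite{johansson}, which accounts for any fixed number of soft modes. Finitely many levels are known to be asymptotically log-correlated \cite{bmp}, and there are bounds for spacings of fixed index in the bulk \cite{tao,johnston}. The power spectrum of the circular unitary ensemble is known exactly \cite{rk}. The normal modes of the actual covariance matrix have been studied numerically and used as a diagnostic of spectral rigidity \cite{sparse,fossion}. We know of no theorem that locates them at fixed $\beta$ when the mode number grows with $N$.

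Our aim is to remove the harmonic approximation. We estimate every eigenvalue of the actual covariance matrix, for every $\beta>0$, and determine the order of the anharmonic correction for all mode numbers above a constant times $N^{1/3}$. The main tool is an inequality valid for all $N$ and $\beta$: the covariance is at most that of the harmonic approximation taken about the \emph{mean} positions of the levels. Its proof uses the moment map \cite{cek,klartag}, Fathi's observation that the Hessian of the moment potential is a Stein kernel \cite{fathi}, and a maximum principle in the manner of Caffarelli \cite{caffarelli} and Klartag \cite{klartag}. See \cite{ck} for a recent use of the moment map. We also borrow the principles of Thomson and Foster from electrical networks \cite{lp}.

\section{Normal Modes at Fixed $\beta$}

The ordered levels have density proportional to $e^{-\beta W}$ on $\Omega=\{x_1<\cdots<x_N\}$, where
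\[
W(x)=\frac N2\sum_i x_i^2-\sum_{i<j}\log(x_j-x_i).
\]
The limiting level density is $\rho(t)=(N/\pi)\sqrt{2-t^2}$. Let $m=\E x$, and let $D$ be the covariance matrix of $x$. The levels are not unfolded.

For a pair $e=(i,j)$ with $i<j$, write $v_e=v_j-v_i$ and $r_e=j-i$. For a symmetric matrix $S$, write $S(v)=v\cdot Sv$. The Hessian of $W$ at $x$ is
\[
H_x(v)=N|v|^2+\sum_e v_e^2/x_e^2 .
\]
The minimum of $W$ is attained at the point $z$ for which the $\sqrt N z_i$ are the zeros of the $N$-th Hermite polynomial. The harmonic approximation replaces
\[
K=(\beta ND)^{-1}\qquad\text{by}\qquad A=H_z/N .
\]
By \cite{ajp}, $A$ has orthonormal eigenvectors $y_k=(p_k(z_i))_i$, where $p_k$ is a polynomial of degree $k-1$ with positive leading coefficient, and $Ay_k=ky_k$. With $Z=\operatorname{diag}(z_i)$ and $y_0=y_{N+1}=0$, one has \cite{ahv}
\begin{equation}\label{rec}
Zy_l=\alpha_ly_{l+1}+\alpha_{l-1}y_{l-1},\qquad \alpha_l=\sqrt{(N-l)/2N}.
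\end{equation}
(The $\alpha_l$ can be read off from the diagonal of $[Z,[Z,A]]=N^{-1}I-y_1y_1^T$ in the basis $y_l$.) In particular $|z_i|<\sqrt2$. The Chebyshev modes are $\tilde y_k=(N^{-1/2}U_{k-1}(z_i/\sqrt2))_i$.

Let $\mu_1\le\cdots\le\mu_N$ be the eigenvalues of $K$, with orthonormal eigenvectors $\psi_k$. These are the true normal modes. The amplitudes $\psi_k\cdot(x-m)$ are uncorrelated and have variances $1/(\beta N\mu_k)$.

\begin{theorem}
For every $\beta>0$ there are $c,C>0$ such that the following hold for all $1\le k\le N$.
\begin{itemize}
\item[(a)] $cA\le K\le CA$, and $|\mu_k-k|\le Ck^{3/2}N^{-1/2}$.
\item[(b)] If $k\ge CN^{1/3}$, then $\mu_k-k\ge ck^{3/2}N^{-1/2}$.
\item[(c)] If $k\le N^{1/3}$, then $|\mu_k-k|\le Ck^2N^{-2/3}$ and, for a suitable sign of $\psi_k$,
$|\psi_k-\tilde y_k|\le CkN^{-1/3}$.
\end{itemize}
Moreover, at fixed $\beta$:
\begin{itemize}
\item[(d)] If $k/N^{1/3}\to\infty$ and $k/N\to0$, then $k^{-1}\sum_{k/2<j\le k}|\psi_j\cdot y_j|\to0$. If also $k=o(N^{2/5})$, the same holds with $\tilde y_j$ in place of $y_j$.
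\end{itemize}
\end{theorem}

By (a) and (b), as $N\to\infty$, $\mu_k/k\to1$ if and only if $k/N\to0$. Sections 3 to 5 compare $K$ with $A$ as quadratic forms. Parts (a) and (c) are proved in section 6, and parts (b) and (d) in section 7.

Constants depend only on $\beta$ unless otherwise indicated, and $\asymp$ denotes equality up to such constants. We may assume that $N$ is large, since any bounded range of $N$ is covered by adjusting $c$ and $C$. We write
\begin{gather*}
g_l=x_{l+1}-x_l,\qquad \bar g_l=\E g_l,\qquad Y_e=x_e/m_e,\qquad \sigma_e^2=\Var Y_e,\\
\hat l=\min(l,N+1-l),\qquad h_e=\max_{i\le l\le j}\hat l,\qquad
\delta_l=N^{-2/3}\hat l^{-1/3},\qquad \delta_e=N^{-2/3}h_e^{-1/3}.
\end{gather*}
Note that $r_e\le2h_e$, and that $\delta_e\le\delta_l\le Cr_e^{1/3}\delta_e$ for $i\le l\le j$.

\section{The Covariance Matrix for Finite $N$}

\begin{proposition}\label{upper}
Let $M_x(v)=N|v|^2+\sum_e v_e^2/(x_em_e)$. Then
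\[
\beta D\le\E\,M_x^{-1}\le H_m^{-1}.
\]
The same holds for each tilted density proportional to $e^{-\beta W+b\cdot x}$, with its own mean and covariance.
\end{proposition}

\begin{proof}
If $\zeta\cdot w=Nv\cdot w+\sum_eJ_ew_e$ for all $w$, the Cauchy--Schwarz inequality gives Thomson's principle,
\begin{equation}\label{thomson}
M_x^{-1}(\zeta)\le N|v|^2+\sum_eJ_e^2x_em_e .
\end{equation}
For $\zeta=H_mv$ and $J_e=v_e/m_e^2$, the right side has mean $H_m^{-1}(\zeta)$. This proves the second inequality.

For the first, it suffices to treat the measure conditioned on a bounded open convex set $\Omega'$ with closure in $\Omega$, using its own mean $m$. Indeed, $M_x^{-1}\le1/N$ allows us to let $\Omega'$ increase to $\Omega$. Constants in this proof may depend on the conditioned measure. Its density is $e^{-U}$, where $U$ is convex, smooth and bounded together with all its derivatives, and $\nabla^2U=\beta H_x$.

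Under these conditions \cite[Section 1 and Theorem 1.1]{klartag} provides a smooth convex function $\Psi$ on $\R^N$, tending to infinity at infinity, with the following properties. The map $\xi\mapsto x=m+\nabla\Psi(\xi)$ is a diffeomorphism onto $\Omega'$ which carries $e^{-\Psi}d\xi$ to $e^{-U}dx$, and $\tau=\nabla^2\Psi$ is positive definite and bounded. Integration by parts gives $D=\int\tau e^{-\Psi}d\xi$. It therefore suffices to show that the largest eigenvalue $\lambda(\xi)$ of $\beta\tau M_x$ is at most $1$.

Let $\cL=\sum(\tau^{-1})_{ij}\partial_{\xi_i}\partial_{\xi_j}-\sum(\partial_iU)(x)\,\partial_{\xi_i}$. Differentiating $\log\det\tau=U(x)-\Psi$ once and twice gives, for any fixed $\zeta$,
\[
\cL x=m-x,\qquad \cL\,\tau(\zeta)\ge\beta H_x(\tau\zeta)-\tau(\zeta).
\]
The term dropped in the inequality is $\tr(\tau^{-1}\partial_\zeta\tau)^2\ge0$. Also $\cL\Psi=N-\nabla U\cdot(x-m)\le C$.

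For $\varepsilon>0$ let $\xi^0$ maximise $\lambda-\varepsilon\Psi$, and let $x^0,\lambda_0$ be the values of $x,\lambda$ there. Choose $v$ with $M_{x^0}(v)=1$ such that $\zeta=M_{x^0}v$ satisfies $\beta\tau(\xi^0)\zeta=\lambda_0v$. By (\ref{thomson}),
\[
M_x^{-1}(\zeta)\le\phi(x):=N|v|^2+\sum_e\frac{v_e^2}{(x_e^0)^2}\,\frac{x_e}{m_e}.
\]
The function $\phi$ is affine, $\phi(x^0)=1$, and $\phi(m)=H_{x^0}(v)\ge c$. We have
\[
\beta\tau(\zeta)\le\bigl(\lambda_0+\varepsilon\Psi-\varepsilon\Psi(\xi^0)\bigr)\,\phi(x),
\]
with equality at $\xi^0$. Applying $\cL$ at that point gives
\[
\lambda_0^2\,\phi(m)-\lambda_0\le\lambda_0\bigl(\phi(m)-1\bigr)+\varepsilon\bigl(\cL\Psi+2-2\phi(m)\bigr).
\]
Hence $\lambda_0(\lambda_0-1)\le C\varepsilon$, and $\lambda\le1+C\varepsilon+\varepsilon(\Psi-\min\Psi)$ everywhere. Let $\varepsilon\to0$.
\end{proof}

We also need to control small spacings. Log-concavity was used for this purpose in \cite{johnston}.

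\begin{lemma}\label{small}
Each positive moment of $Y_e$ is bounded uniformly in $e$ and $N$. If $0<q\le\beta r_e$, the density of $Y_e$ at $t\le1/4$ is at most $C_q\sigma_e^2t^q$. Consequently
\[
0\le\kappa_e:=\E Y_e^{-1}-1\le C\sigma_e^2,\qquad\text{and}\qquad \E(Y_e^{-2}-1)^2\le C\sigma_e^2\ \text{ if }\beta r_e\ge4 .
\]
\end{lemma}

\begin{proof}
For $e=(i,j)$ and $i<l<j$, the pairs $(i,l)$ and $(l,j)$ together contribute at least $v_e^2/x_e^2$ to $H_x(v)$. Thus $H_x(v)\ge r_ev_e^2/x_e^2$, and $\beta W+q\log x_e$ is convex. Marginals of log-concave functions are log-concave \cite{prekopa}, so the density $\varrho$ of $Y_e$ and the function $\varrho(t)t^{-q}$ are both log-concave. Since $\E Y_e=1$, the positive moments are bounded.

The right derivative of $\log\varrho$ at $1/2$ is at least $-2$, for otherwise the mean would be less than $1$. So $\log(\varrho(t)t^{-q})$ has slope at least $-2-2q$ on $(0,1/2]$. For $t\le1/4$ this gives $\varrho(t)\le C_qt^q\,\mathbb P(1/4\le Y_e\le1/2)\le C_q\sigma_e^2t^q$. Finally, write $\kappa_e=\E[(Y_e-1)^2/Y_e]$, split both expectations at $Y_e=1/4$, and take $q=\beta$ and $q=4$ respectively.
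\end{proof}

\section{The Mean Positions}

To use Proposition \ref{upper} we must compare $m$ with $z$, up to the edges of the spectrum and without losing a logarithm of $N$. Put $\epsilon_e=|m_e/z_e-1|$.

\begin{proposition}\label{mean}
For every pair $e$ and every index $i$,
\begin{gather*}
m_e\asymp z_e\asymp r_e\delta_e,\qquad \epsilon_e+\sigma_e\le Cr_e^{-2/3},\\
\sqrt2-z_i+N^{-2/3}\asymp\bigl((N+1-i)/N\bigr)^{2/3}.
\end{gather*}
In particular $m_e\ge cr_e^{2/3}\delta_i$ when $i$ is an end of $e$.
\end{proposition}

\begin{proof}
The identity $\E\nabla W=0$ reads
\begin{equation}\label{force}
Nm_i=\sum_{j\ne i}\frac{1+\kappa_{ij}}{m_i-m_j},
\end{equation}
where $\kappa_{ij}=\kappa_{ji}=\kappa_{(i,j)}$. The point $z$ solves the same equations with $\kappa=0$, so Steps 2 to 4 apply to it as well.

\emph{Step 1.} Let $\im w=\eta>0$ and $f_i=(m_i-w)^{-1}$. We claim that
\begin{equation}\label{key}
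\sum_{i<j}\kappa_{ij}|f_i||f_j|\le C\sum_i|f_i|^2 .
\end{equation}
For a set $I$ of indices let $H^I(v)=\sum_{e\subset I}v_e^2/m_e^2\le H_m(v)$. Proposition \ref{upper} has two consequences. First, as in Foster's theorem, $\beta\sum_{e\subset I}\sigma_e^2\le\tr(H_m^{-1}H^I)\le|I|$. Second, if the $m_i$ with $i\in I$ lie in an interval of length $d$ and $e\subset I$, then $H^I(v)\ge|I|v_e^2/2d^2$, so that $\Var x_e\le2d^2/(\beta|I|)$.

Let $S_p=\{i:2^p\eta\le|m_i-w|<2^{p+1}\eta\}$ for $p\ge0$. The first bound and Lemma \ref{small} give (\ref{key}) for the pairs that lie within one of the sets $S_p\cup S_{p+1}$. If $i\in S_p$ and $j\in S_q$ with $q\ge p+2$, then $|m_i-m_j|\ge2^{q-1}\eta$, and the second bound with $I=S_q\cup\{i\}$ gives $\kappa_{ij}\le C/|S_q|$. Summing over $j$ and $q$ gives at most $C|f_i|^2$. This proves (\ref{key}).

\emph{Step 2.} Let $s=N^{-1}\sum f_i$. Multiplying (\ref{force}) by $f_i$ and summing gives a deterministic version of the usual loop equation,
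\[
N^2(s^2+2ws+2)=\sum_if_i^2-2\sum_{i<j}\kappa_{ij}f_if_j .
\]
Let $s_\pm=-w\pm\sqrt{w^2-2}$, where $s_+$ is the Stieltjes transform of $\rho/N$ and $\im s_-<0$. By (\ref{key}),
\begin{equation}\label{local}
|s-s_+||s-s_-|\le\frac{C\im s}{N\eta},\qquad\text{and hence}\qquad|s-s_+|\le\frac C{N\eta}.
\end{equation}

Suppose that $d=m_N-\sqrt2>0$. Take $w=m_N+\ii\eta$ with $\eta=\Lambda/(N\sqrt d)$ and $\Lambda$ a large constant. Since $|s_+-s_-|\ge2\sqrt d$, the second bound in (\ref{local}) gives $|s-s_-|\ge\sqrt d$. The first then gives $|s-s_+|\le\frac12\im s$. Thus $1/(N\eta)\le\im s\le2\im s_+\le C\eta/\sqrt d$, so $d\le CN^{-2/3}$. By symmetry all the $m_i$ lie inside an interval $I_0=\{|t|\le\sqrt2+CN^{-2/3}\}$.

For $t\in I_0$ put $\nu(t)=\int_{-\infty}^t\rho$ and $\ell(t)=N^{-2/3}(1+\min(\nu,N-\nu))^{-1/3}$. If $\ell\asymp\ell(t)$ and $w=t+\ii\ell$, then $|s_++w|\le C/(N\ell)$. The same follows for $s$, and so
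\begin{equation}\label{micro}
\sum_j\frac{\ell^2}{|w-m_j|^2}\le C,\qquad\Bigl|Nt-\sum_j\frac{t-m_j}{|w-m_j|^2}\Bigr|\le\frac C\ell .
\end{equation}

\emph{Step 3.} The function $\cG(w)=\sum_j\log(w-m_j)-\int\log(w-t)\rho(t)\,dt$ satisfies $|\cG'|\le C/\eta$. It is therefore Lipschitz in the hyperbolic metric of the upper half plane. Between two points $t,t'\in I_0$ with $T=|\nu(t)-\nu(t')|$, both $\ell(t)/\ell(t')$ and $|t-t'|/\ell(t)$ are bounded by powers of $2+T$. Hence
\begin{equation}\label{bloch}
\bigl|\cG(t+\ii\ell(t))-\cG(t'+\ii\ell(t'))\bigr|\le C\log(2+T).
\end{equation}
For $w=t+\ii\ell(t)$ and real $u$,
\[
\arg(w-u)=\pi1_{u>t}+\ell\re(w-u)^{-1}+O(\ell^2/|w-u|^2).
\]
By (\ref{local}), (\ref{micro}) and the corresponding bound for $s_+$, we obtain $\im\cG(w)=\pi(\nu(t)-\#\{j:m_j\le t\})+O(1)$. Apply (\ref{bloch}) to two of the $m_i$, or to one of them and an endpoint of $I_0$. With $d_i=\nu(m_i)-i$, this gives
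\[
|d_j-d_i|\le C\log(2+|j-i|),\qquad|d_i|\le C\log(2+\hat\imath).
\]
In particular $\ell(m_i)\asymp\delta_i$.

Let $\gamma:[0,N]\to[-\sqrt2,\sqrt2]$ be the inverse of $\nu$. With $\hat u=\min(u,N-u)$ we have $\gamma'(u)\asymp N^{-2/3}\hat u^{-1/3}$ and $|\gamma''(u)|\le C\gamma'(u)/\hat u$. Thus $\gamma_e:=\gamma(j)-\gamma(i)\asymp r_e\delta_e$, and $|m_i-\gamma(i)|\le CN^{-2/3}$ for all $i$. We deduce that
\begin{equation}\label{mgamma}
|m_e-\gamma_e|\le Cr_e^{1/3}\delta_e .
\end{equation}
This is immediate if $r_e\ge h_e/4$ or $h_e\le C$. Otherwise $m_l=\gamma(l+d_l)$ at both ends of $e$, and the left side is at most $C\delta_e(|d_j-d_i|+|d_i|r_e/h_e)\le C\delta_e\log(2+r_e)$.

\emph{Step 4.} We show that $\bar g_i\ge c\delta_i$. Put $\ell=\delta_i$. By (\ref{micro}), boundedly many $m_j$ lie in $[m_i-\ell,m_i]$. So there is $a<i$ such that $m_{a+1},\ldots,m_i$ lie in this interval and either $a=0$ or $\bar g_a\ge c\ell$. For $a<l\le i$, equations (\ref{force}) and (\ref{micro}) give
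\[
\sum_{j\ne l}\frac1{m_l-m_j}\Bigl(\frac{\ell^2}{(m_l-m_j)^2+\ell^2}+\kappa_{lj}\Bigr)=O(1/\ell).
\]
Sum over these $l$. The terms with $a<j\le i$ cancel. Those with $j\le a$ total at most $C/\ell$, by (\ref{micro}) and by (\ref{key}) at $w=m_i+\ii\ell$. Those with $j>i$ are all negative. Keeping only $l=i$, $j=i+1$ gives $\ell^2/(\bar g_i(\bar g_i^2+\ell^2))\le C/\ell$, so $\bar g_i\ge c\ell$. Together with Step 3, applied to $m$ and to $z$, this proves everything but the bound on $\sigma_e$.

\emph{Step 5.} Let $I_p$ be the interval formed by the first $\min(2^p,r_e+1)$ indices of $[i,j]$. For $p\ge1$ let $e_p$ be the pair formed by its ends. Since $H^{I_p}\le H_m$, the averages of $v$ over $I_{p-1}$ and $I_p$ differ by at most $C\delta_{e_p}H_m(v)^{1/2}$. Also $\delta_{e_p}\le C(r_e/2^p)^{1/3}\delta_e$, because $h_e\le h_{e_p}+r_e$ and $h_{e_p}\ge c2^p$. Sum over $p$ until $I_p=[i,j]$, and repeat from the end $j$. This gives $v_e^2\le Cr_e^{2/3}\delta_e^2H_m(v)$. By Proposition \ref{upper}, $\Var x_e\le Cr_e^{2/3}\delta_e^2$.
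\end{proof}

For the lower bound (b) we need to know that $\epsilon_e$ is usually small for neighbouring levels too.

\begin{lemma}\label{homog}
For all $h\ge1$ we have $\sum_{\hat l\le h}\epsilon_{(l,l+1)}^2\le Ch^{2/3}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the Legendre transform of $\zeta\mapsto\log\E e^{\zeta\cdot x}$. Each point of $\Omega$ is the mean of a tilted density, and $\nabla^2\Gamma$ at that point is the inverse of its covariance. So $\Gamma-\beta W$ is convex by Proposition \ref{upper}. Since $\Gamma$ and $\nabla\Gamma$ vanish at $m$,
\[
\Gamma(m')\ge\beta\sum_e\phi(m'_e/m_e),\qquad\phi(u)=u-1-\log u .
\]
If $\Phi$ is a diffeomorphism of $\Omega$ with Jacobian $\mathcal J$, a change of variables and Jensen's inequality give
\begin{equation}\label{transport}
\Gamma(\E\Phi x)\le\E\bigl[\beta W(\Phi x)-\beta W(x)-\log|\mathcal J|\bigr].
\end{equation}

Let $h$ be large, put $\ell=N^{-2/3}h^{-1/3}$, and take $a<b$ such that $h/2\le\hat l\le3h$ for all $l\in[a-1,b+1]$. Let $\Phi$ remove the level $x_a$, insert the level $x^*=x_b+g_bg_{a-1}/(g_{a-1}+g_a)$, and relabel. Then $|\mathcal J|=g_b/(g_{a-1}+g_a)$, and $\E\log g_l=\log\ell+O(1)$ for these gaps by Lemma \ref{small}. We show that the right side of (\ref{transport}) is at most $C\log h$. We have
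\[
W(\Phi x)-W(x)=\frac N2(x^{*2}-x_a^2)+\sum_{j\ne a}\log|x_a-x_j|-\sum_{j\ne a}\log|x^*-x_j| .
\]
Put $m^*=\E x^*$. Since $D\le1/(\beta N)$, we have $N\Var x^*\le C$. Jensen's inequality gives $\E\log|x_a-x_j|\le\log|m_a+\ii\ell-m_j|$.

For $j<b$, the variable $Y=(x^*-x_j)/(m^*-m_j)$ has mean $1$ and variance at most $C(b-j)^{-4/3}$, and $Y\ge cY_{(j,b)}$. Splitting at $Y_{(j,b)}=1/4$ and using Lemma \ref{small},
\[
-\E\log Y\le\E[(Y-1)^2/Y]\le C(b-j)^{-4/3}.
\]
The indices $j>b+1$ are treated in the same way. For $j=b,b+1$ we have $\E\log|x^*-x_j|=\log\ell+O(1)$. With (\ref{micro}), these bounds give
\[
\sum_{j\ne a}\E\log|x^*-x_j|\ge\sum_{j\ne a}\log|m^*+\ii\ell-m_j|-C .
\]
Restoring the terms $j=a$ in the two sums costs $C\log h$. At $t=m_a$ and $t=m^*$, which lie in $[-\sqrt2,\sqrt2]$, we have
\[
\sum_j\log|t+\ii\ell-m_j|=\re\cG(t+\ii\ell)+Nt^2/2+\text{const}+O(1).
\]
Now (\ref{bloch}) gives the asserted bound.

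For $a\le i<b$ the $i$-th component of $\E\Phi x$ is $m_{i+1}$. Since $\phi(u)\ge c(u-1)^2$ for bounded $u$, we conclude that
\[
\sum_{a\le i<j<b}\frac{(\bar g_j-\bar g_i)^2}{(j-i)^2}\le C\ell^2\log h .
\]
With $R=\lceil\sqrt h\,\rceil$ this implies $\sum_{a\le i\le b-R}(\bar g_i-m_{(i,i+R)}/R)^2\le C\ell^2R\log h$. The same holds for $z$: use the same estimates with $x\equiv z$, together with $W(\Phi z)-W(z)\ge\sum_e\phi((\Phi z)_e/z_e)$. Finally $|m_{(i,i+R)}-z_{(i,i+R)}|\le C\ell R^{1/3}$. Hence
\[
\sum_{h\le\hat l<2h}\epsilon_{(l,l+1)}^2\le C(R\log h+hR^{-4/3})\le Ch^{2/3}.
\]
Sum over dyadic values of $h$.
\end{proof}

\section{Comparison with the Harmonic Approximation}

Put $A_m=H_m/N$ and $a_l(v)=(v_{l+1}-v_l)/\bar g_l$, and define the forms
\[
B(v)=\frac1N\sum_er_e^{-2/3}\frac{v_e^2}{z_e^2},\qquad G(v)=\frac1N\sum_{l=1}^{N-2}\bigl(a_{l+1}(v)-a_l(v)\bigr)^2 .
\]
Both are at most $CA$.

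\begin{proposition}\label{compare}
We have $A_m+cG\le K\le A_m+CB$. In particular
\[
c_1A\le A_m\le K\le CA,\qquad\pm(K-A)\le CB,
\]
for a constant $0<c_1\le1$.
\end{proposition}

\begin{proof}
The last assertions follow from the first by Proposition \ref{mean}.

\emph{Upper bound.} We use the Cram\'er--Rao argument. The Fisher information is infinite for $\beta\le1$, so we replace the constant vector $v$ by a field tangent to the walls of $\Omega$. Let $p=\lceil4/\beta\rceil$, and divide the gaps into blocks of between $p$ and $2p$ consecutive gaps. For a block $I$, let $S_I=\sum_{l\in I}g_l$, $\Delta_I=\sum_{l\in I}(v_{l+1}-v_l)$ and $a_I=\max_{l\in I}|a_l(v)|$, and let $\delta_I$ be one of the $\delta_l$ with $l\in I$. Define $\tilde v(x)$ by $\tilde v_1=v_1$ and
\[
\tilde v_{l+1}-\tilde v_l=g_l\tilde a_l,\qquad\tilde a_l=\frac{\Delta_I+\sum_{j\in I}(b_l-b_j)g_j}{S_I}\qquad(l\in I).
\]
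We choose the constants $b_l$ so that $\E\tilde v=v$, that is,
\[
\sum_{j\in I}\E[g_lg_j/S_I]\,(b_l-b_j)=v_{l+1}-v_l-\Delta_I\,\E[g_l/S_I].
\]
The right sides sum to zero and are $O(a_I\delta_I)$. The weights on the left are at least $c\delta_I$ by Lemma \ref{small}. So there is a solution with $|b_l|\le Ca_I$.

The difference $w=\tilde v-v$ has mean zero and vanishes at the ends of the blocks. Within a block,
\[
|w_i|\le Ca_I(\delta_I+S_I),\qquad|\tilde a_l|+|\partial(g_l\tilde a_l)/\partial g_j|\le Ca_I(1+\delta_I/S_I).
\]
Lemma \ref{small} gives $\E(\delta_I/S_I)^4\le C$.

Put $\mathcal D=\beta\nabla W\cdot\tilde v-\operatorname{div}\tilde v$. Integration by parts gives
\[
\E[\mathcal D\,(x-m)]=v,\qquad\E\mathcal D^2=\beta\,\E H_x(\tilde v)+\E\tr(\nabla\tilde v)^2 .
\]
There are no boundary terms. Indeed, in the coordinates $x_1,\log g_1,\ldots,\log g_{N-1}$ the domain is $\R^N$, and all the integrands are bounded by a polynomial in $|x|$ times $1+\sum_IS_I^{-2}$. By the Cauchy--Schwarz inequality, $D^{-1}(v)\le\E\mathcal D^2$.

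The trace, computed in gap coordinates, has mean at most $C\sum a_I^2$. The same bound holds for $N\E|w|^2$. It also holds for the total contribution to $\E H_x(\tilde v)$ of the pairs with $r_e<p$, since $\tilde v_e/x_e$ is an average of the $\tilde a_l$. For $r_e\ge p$, Lemma \ref{small} and $\E w=0$ give
\begin{align*}
m_e^2\,\E(\tilde v_e/x_e)^2&=v_e^2\,\E Y_e^{-2}+2v_e\,\E[w_e(Y_e^{-2}-1)]+\E[w_e^2Y_e^{-2}]\\
&\le(1+C\sigma_e)v_e^2+C(\E w_e^4)^{1/2}.
\end{align*}
Since $m_e^2\ge cr_e^{4/3}\delta_i^2$ for both ends $i$ of $e$, the last terms again contribute at most $C\sum a_I^2$. As $\sum a_I^2\le CNB(v)$ and $\sigma_e\le Cr_e^{-2/3}$, we obtain $K\le A_m+CB$.

\emph{Lower bound.} Start from $\zeta=H_mv$ and $J_e=v_e/m_e^2$ in (\ref{thomson}). We may add a number $t$, depending on $x$, to $J_{(l,l+1)}$ and $J_{(l+1,l+2)}$, and subtract it from $J_{(l,l+2)}$. Put $S=g_l+g_{l+1}$, $\bar S=\E S$ and $T=g_l-S\bar g_l/\bar S$. The right side of (\ref{thomson}) changes by at most $2t(a_l-a_{l+1})T+2t^2S\bar S$. The best $t$ therefore lowers it by at least $(a_l-a_{l+1})^2T^2/(2S\bar S)$.

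The coefficient of $x_{l+1}$ in $T$ is $1$. By the upper bound just proved, $\E T^2\ge1/(D^{-1})_{l+1,l+1}\ge c\delta_l^2$. Since $|T|\le S$,
\[
\E[T^2/S]\ge(\E T^2)^2/\E S^3\ge c\delta_l .
\]
Make this change for all $l$ of one parity, which involves distinct pairs, and average over the two parities. Proposition \ref{upper} then gives
\[
K^{-1}\le A_m^{-1}-cA_m^{-1}GA_m^{-1}\le(A_m+cG)^{-1}.\qedhere
\]
\end{proof}

\section{The Large-$N$ Limit}

Fix $k$, and put
\[
n=k^{3/2}N^{-1/2},\qquad\theta_0=\max\bigl(1/k,\sqrt{k/N}\bigr),\qquad\theta_e=(h_e/N)^{1/3}.
\]
Let $L=\lceil16/c_1\rceil$. Let $P$ be the projection onto $\cP=\operatorname{span}\{y_l:l\le Lk\}$, and let $Q=1-P$.

We first remove the hard modes. Suppose that $K'\ge c_1A$ and $\pm(K'-A)\le F\le CA$. Then $|u\cdot(K'-A)v|\le\sqrt{F(u)F(v)}$, and bounding the cross term gives
\begin{equation}\label{reduce}
K'(v)\ge A(Pv)-CF(Pv)+\tfrac12c_1A(Qv).
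\end{equation}
Note that $2k|Qv|^2\le\frac18c_1A(Qv)$. If $\psi$ is an eigenvector of $K'$ with eigenvalue at most $2k$, pairing its equation with $Q\psi$ gives
\begin{equation}\label{reduce2}
A(Q\psi)+F(\psi)\le CF(P\psi).
\end{equation}

To treat the soft modes, write $v^{(l)}=v\cdot y_l$ and
\[
f_v(\varphi)=\sum_lv^{(l)}e^{\ii l\varphi},\qquad\cN_\theta(v)=\oint\bigl(1+|\sin\varphi|/\theta\bigr)^{-4/3}|f_v|^2 ,
\]
where $\oint$ is the average over $\varphi\in[-\pi,\pi]$. The weight in $\cN_\theta$ has average at most $C\theta$.

\begin{lemma}\label{loc}
For $v\in\cP$ and $\theta\ge\theta_0$,
\begin{align}
\frac1N\sum_{\theta_e\le\theta}\frac{v_e^2}{z_e^2}&\le Ck\,\cN_\theta(v),\label{loc1}\\
\frac1N\sum_{\theta_e>\theta}r_e^{-2/3}\frac{v_e^2}{z_e^2}&\le Ck\Bigl(\frac k{N\theta^2}\Bigr)^{2/3}\cN_\theta(v),\label{loc2}\\
B(v)&\le Ck\min(1,n^{4/3})\,\cN_{\theta_0}(v).\label{loc3}
\end{align}
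\end{lemma}

\begin{proof}
Reversing the order of the indices multiplies $y_l$ by $(-1)^{l-1}$ and preserves $\cN_\theta$. So we need only consider pairs with $i+j\ge N+1$. For real sequences on $\mathbb Z$ let $\|b\|_\theta^2=\sum(b_l^2+\theta^{-2}(b_{l+1}-b_l)^2)$. The square of the dual norm of $(v^{(l)})$ is
\[
\cM_\theta(v)=\oint\frac{\theta^2}{\theta^2+4\sin^2(\varphi/2)}|f_v|^2,\qquad\text{and}\qquad\sum_{s\ge0}2^{-4s/3}\cM_{2^s\theta}\le C\cN_\theta .
\]
Multiplication by $\min(|l|,Lk)$ has norm at most $Ck$ for $\|\cdot\|_\theta$, because $\theta\ge1/k$. Hence $\cM_\theta(Av)\le Ck^2\cM_\theta(v)$ on $\cP$.

Introduce the diagonal matrix $\chi=\theta^2(\theta^2+\sqrt2-Z)^{-1}$, with entries $0<\chi_i\le1$. If $b=\sum b_ly_l$ and $b_0=b_{N+1}=0$, then (\ref{rec}) gives
\[
(\sqrt2-Z)(b)=\sum_{l=0}^N\Bigl(\frac{b_l^2+b_{l+1}^2}{\sqrt2}-2\alpha_lb_lb_{l+1}\Bigr)\ge c\sum_l(b_{l+1}-b_l)^2 .
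\]
By duality, for all $v\in\R^N$ and all $\theta>0$,
\begin{equation}\label{chi}
\chi(v)\le C\cM_\theta(v).
\end{equation}
Write $Z=T+T^*$ with $Ty_l=\alpha_ly_{l+1}$. Then $[A,Z]=T-T^*$, so
\[
|[A,Z]u|^2+|Zu|^2=2|Tu|^2+2|T^*u|^2\le2|u|^2 .
\]
Since $[A,\chi]=\theta^{-2}\chi[A,Z]\chi$ and $(2-Z^2)\chi\le C\theta^2$, we obtain
\begin{equation}\label{comm}
|[A,\chi]v|^2\le C\theta^{-2}\chi(v).
\end{equation}
For $u=\chi v$ it follows that $|u|^2\le C\cM_\theta(v)$ and $|Au|^2\le Ck^2\cM_\theta(v)$, and therefore $A(u)\le Ck\cM_\theta(v)$.

We shall also use the identity
\[
|(H_z-N)u|^2=2\sum_e\frac{u_e^2}{z_e^4}+2\sum_{i<j<l}u[z_i,z_j,z_l]^2,
\]
in which the brackets denote second divided differences. To verify it, expand the square and collect the cross terms belonging to each triple, as in Melnikov's curvature identity \cite{melnikov}. On a triple $u$ agrees with a quadratic polynomial, and the cross terms sum to twice the square of its leading coefficient. Thus $\sum_eu_e^2/z_e^4\le CN^2k^2\cM_\theta(v)$.

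A pair with $\theta_e\le\theta$ has both ends among the last $2N\theta^3$ indices. There $\sqrt2-z_l\le C\theta^2$, so $\chi_l\ge c$. Moreover
\begin{equation}\label{uv}
v_e/z_e=\chi_j^{-1}u_e/z_e-\theta^{-2}u_i .
\end{equation}
The left side of (\ref{loc1}) is therefore at most $CA(u)+C\theta^{-1}|u|^2\le Ck\cM_\theta(v)$.

Next consider the pairs with $\theta<\theta_e\le2\theta$, and put $R=N\theta^2/4k\le h_e/4$. By the bound just proved, those with $r_e>R$ contribute at most $CR^{-2/3}k\cM_\theta(v)$ to (\ref{loc2}). In a pair with $r_e\le R$ all gaps of $z$ are of order $1/(N\theta)$. So $v_e^2/z_e^2$ is at most $C$ times the mean of the squared slopes $(v_{l+1}-v_l)^2/(z_{l+1}-z_l)^2$ over the pair. By (\ref{uv}), the sum of all these squared slopes is at most
\[
C(N\theta)^{-2}\sum_eu_e^2/z_e^4+C\theta^{-4}|u|^2\le Ck^2\theta^{-2}\cM_\theta(v).
\]
Each gap lies in at most $r$ pairs of length $r$. The short pairs thus contribute at most $CN^{-1}R^{1/3}k^2\theta^{-2}\cM_\theta(v)\le CR^{-2/3}k\cM_\theta(v)$. Summing over the scales $2^s\theta$ proves (\ref{loc2}).

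For $n\ge1$, (\ref{loc3}) follows from (\ref{loc1}) and (\ref{loc2}). For $n<1$ we have $\theta_0=1/k$, and it remains to treat the pairs with $\theta_e\le1/k$. The recurrence (\ref{rec}), with $p_0=0$ and $p_1=N^{-1/2}$, reads
\[
\alpha_l(p_{l+1}-p_l)=\alpha_{l-1}(p_l-p_{l-1})+(t-\alpha_l-\alpha_{l-1})p_l .
\]
For $l\le Lk$ and complex $t$ with $|t-\sqrt2|\le C/k^2$, the last coefficient is $O(k^{-2})$. Gronwall's inequality gives $|p_{l+1}-p_l|\le CN^{-1/2}$. Cauchy's estimate then gives $|p_{l+1}'-p_l'|\le Ck^2N^{-1/2}$ on a disc of half the radius. The sequence $b_l=p_l'(t)$, $0\le l\le Lk$, reflected about $l=Lk$ and extended by zero, has $\|b\|_{1/k}^2\le Ck^7/N$. By duality and the mean value theorem,
\[
v_e^2/z_e^2\le Ck^7N^{-1}\cM_{1/k}(v)
\]
for these pairs. Their weights $r_e^{-2/3}$ sum to at most $C(N/k^3)^{4/3}$, and (\ref{loc3}) follows.
\end{proof}

\begin{lemma}\label{count}
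For $\lambda,\theta>0$ and any integer $q$, the inequality $\lambda\cN_\theta\le|A-q|$ holds on a subspace of codimension at most $C(1+\lambda\theta)$.
\end{lemma}

\begin{proof}
Let $g=e^{-\ii q\varphi}f_v$. By Douglas's formula,
\[
\mathcal E:=|A-q|(v)=\oint\!\!\oint\frac{|g(\varphi)-g(\varphi')|^2}{|e^{\ii\varphi}-e^{\ii\varphi'}|^2}.
\]
So the variances of $g$ over any family of disjoint arcs sum to at most $C\mathcal E$.

Let $I_s=\{|\varphi|\le\min(2^s\theta,\pi)\}$ for $s\ge0$. The form $\cN_\theta$ is at most $C\theta\sum_s2^{-s/3}$ times the mean of $|g|^2$ over $I_s$, plus the same expression for the arcs translated by $\pi$. We treat both families alike. Let $R=C'(1+\lambda\theta)$, and let $s_1$ be the first $s$ with $R2^{-s/6}\le1$. For $s\le s_1$, divide $I_s$ into $\lceil R2^{-s/6}\rceil$ equal arcs, and require $g$ to have mean zero on each. This imposes at most $CR$ linear conditions.

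The mean of $|g|^2$ over $I_s$ is now at most $C2^{s/6}\mathcal E/R$ for $s\le s_1$. The same bound holds for $s>s_1$. Indeed, the means of $g$ over consecutive $I_s$ differ by at most $C\sqrt{\mathcal E}$, so the mean of $|g|^2$ is at most $C(s-s_1)^2\mathcal E$. Hence $\lambda\cN_\theta(v)\le C\lambda\theta\mathcal E/R\le\mathcal E$ if $C'$ is large.
\end{proof}

We record how close the harmonic modes are to the Chebyshev modes. The vectors $\rho_l=\sqrt2Zy_l-y_{l+1}-y_{l-1}$ are combinations of $y_{l\pm1}$ with coefficients of size at most $l/N$. The Chebyshev recurrence gives
\[
\tilde y_k-y_k=\sum_{l=1}^{k-1}U_{k-1-l}(Z/\sqrt2)\,\rho_l .
\]
For $j<k$ we have $U_j(t/\sqrt2)^2\le\min(k^2,2/(2-t^2))$. So (\ref{chi}) with $\theta=1/k$, and its mirror image, give $|U_j(Z/\sqrt2)y_l|^2\le Ck$. Therefore
\begin{equation}\label{cheb}
|\tilde y_k-y_k|\le Ck^{5/2}/N .
\end{equation}

\begin{proof}[Proof of (a) and (c)]
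The bound $cA\le K\le CA$ is in Proposition \ref{compare}. Let $n_1$ be a small constant.

Suppose first that $n\le n_1$. By (\ref{loc3}), $B(b)\le Cn^{4/3}\|f_b\|_\infty^2$ for $b\in\cP$. Let $K_t=A+t(K-A)$ with $0\le t\le1$. Let $\psi$ be a unit eigenvector of $K_t$ whose eigenvalue satisfies $|\mu-k|\le1/2$, and put $f=f_{P\psi}$. By (\ref{reduce2}), $f\ne0$, and for $b\in\cP$
\begin{equation}\label{test}
|b\cdot(A-\mu)\psi|=|b\cdot(K_t-A)\psi|\le Cn^{4/3}\|f_b\|_\infty\|f\|_\infty .
\end{equation}
The sum $\sum_{1\le l\le Lk,\,l\ne k}e^{\ii l\varphi}/(l-\mu)$ is uniformly bounded. To see this, replace $\mu$ by $k$ at bounded cost. The terms with $|l-k|<k$ then form a partial sum of $\sum_j\sin(j\varphi)/j$, up to a factor of modulus $2$, and the others total at most $L$.

We may therefore apply (\ref{test}) to the real and imaginary parts of $\sum_{l\le Lk,\,l\ne k}e^{\ii l\varphi}y_l/(l-\mu)$, and obtain
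\[
|f(\varphi)-\psi^{(k)}e^{\ii k\varphi}|\le Cn^{4/3}\|f\|_\infty .
\]
For small $n_1$ this gives $\|f\|_\infty\le2|\psi^{(k)}|$. Taking $b=y_k$ in (\ref{test}) now yields $|\mu-k|\le Cn^{4/3}<1/2$. The $k$-th eigenvalue of $K_t$ is continuous in $t$ and equals $k$ at $t=0$. It can never leave this range, so $|\mu_k-k|\le Cn^{4/3}$.

For $\psi=\psi_k$ we have also shown that $|P\psi-\psi^{(k)}y_k|\le Cn^{4/3}$, and (\ref{reduce2}) gives $|Q\psi|\le Cn^{2/3}$. With (\ref{cheb}) and $n^{2/3}=kN^{-1/3}$, this proves (a) and (c) for $n\le n_1$.

Now suppose that $n>n_1$. By (\ref{loc3}) and Lemma \ref{count}, for any given constant $C$ there is an integer $J\le C'n$ with the following property. For each integer $q$, we have $CB\le|A-q|$ on a subspace $\mathcal V_q$ of codimension at most $J$ in $\cP$. If $J\ge k$ or $k+J>N$, then $k\ge cN$, and (a) follows from $cA\le K\le CA$.

Otherwise, first take $q=k+J$. The intersection of $\mathcal V_q$ with $\operatorname{span}\{y_l:l\le q\}$ has dimension at least $k$, and $K\le A+|A-q|=q$ on it. So $\mu_k\le k+J$. Next take $q=k-J$. The vectors $v\in\operatorname{span}\{y_l:l\ge q\}$ with $Pv\in\mathcal V_q$ form a subspace of codimension at most $k-1$, and $K\ge q$ on it by (\ref{reduce}). So $\mu_k\ge k-J$. This proves (a). For $n_1<n\le1$, part (c) follows from (a) and (\ref{cheb}) by enlarging $C$.
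\end{proof}

\section{The Anharmonic Shift}

In this section $n$ is large, and $\theta=\theta_0=\sqrt{k/N}$. Thus $k\theta=N\theta^3=n\le k$.

\begin{proof}[Proof of (b)]
Let $q\in[k,2k]$ be an integer to be chosen, and put $X=A-q$. Let $F(v)=N^{-1}\sum_e\epsilon_ev_e^2/z_e^2$, so that $\pm(A_m-A)\le CF$. Apply (\ref{reduce}) to $A_m$, and use $G(v)\ge\frac12G(Pv)-G(Qv)$ and $G\le CA$. Proposition \ref{compare} then gives constants $C_1,c_2>0$ such that
\begin{equation}\label{start}
K(v)-q|v|^2\ge(X-C_1F+c_2G)(Pv).
\end{equation}
We show that $F$ is negligible and that $G$ raises a number of modes proportional to $n$.

\emph{Step 1.} We claim that $C_1F\le\frac14|X|$ on a subspace of $\cP$ of codimension $o(n)$ as $n\to\infty$, uniformly in the other parameters. Fix a large $\Lambda$ and divide the pairs into three classes.

Those with $\theta_e>\Lambda\theta$ cost codimension $C(1+\Lambda^{-1/3}n)$, by (\ref{loc2}) and Lemma \ref{count}. Those with $\theta_e\le\Lambda\theta$ and $\epsilon_e\le\Lambda^{-2}$ cost $C(1+\Lambda^{-1}n)$, by (\ref{loc1}) and Lemma \ref{count}. Each remaining pair has $h_e\le\Lambda^3n$ and $r_e\le C\Lambda^3$, and contains a gap with $\epsilon_{(l,l+1)}>\Lambda^{-2}$. By Lemma \ref{homog} there are at most $C_\Lambda n^{2/3}$ such pairs, and we impose $v_e=0$ on them. Since $\Lambda$ is arbitrary, the claim follows.

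\emph{Step 2.} For every $\eta>0$, if $n$ is large in terms of $\eta$, then
\begin{equation}\label{observe}
k|\chi v|^2\le C_\eta G(v)+C|X|(v)+\eta k\,\cN_\theta(v)\qquad(v\in\cP).
\end{equation}
To prove this, put $u=\chi v$ and write
\[
q|u|^2=A(u)-u\cdot\chi Xv-u\cdot[A,\chi]v .
\]
The second term is at most $\frac14k|u|^2+L|X|(v)$ in absolute value. The third is at most $C(k/n)\cN_\theta(v)$, by (\ref{chi}) and (\ref{comm}). For the first we claim that, for any $\eta'>0$,
\begin{equation}\label{interp}
A(u)\le|u|^2+\frac{\eta'}N\sum_i\frac{u_i^2}{\delta_i^2}+C_{\eta'}G(u).
\end{equation}
Indeed, $u_e^2/m_e^2\le Cr_e^{-4/3}(u_i^2/\delta_i^2+u_j^2/\delta_j^2)$, which handles the pairs with $r_e>R$ when $R$ is large. Extend each shorter pair $e$, keeping one of its ends, to a pair $e'$ of length $R'\gg R$. Both $u_e/m_e$ and $u_{e'}/m_{e'}$ are averages of the slopes $a_l(u)$ within $e'$. They therefore differ by at most the sum of $|a_{l+1}(u)-a_l(u)|$ within $e'$. Each $e'$ is used at most $2R$ times, and (\ref{interp}) follows for large $R'$.

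By Proposition \ref{mean}, $\chi_i/\delta_i^2\le CN^2\theta^2=CNk$. So the middle term in (\ref{interp}) is at most $C\eta'k\cN_\theta(v)$. Moreover
\[
a_{l+1}(u)-a_l(u)=\chi_{l+1}\bigl(a_{l+1}(v)-a_l(v)\bigr)+v_{l+2}\,a_{l+1}(\chi)-v_l\,a_l(\chi),
\]
and $|a_l(\chi)|\le C\theta^{-2}\chi_l\chi_{l+1}$. Hence $G(u)\le3G(v)+Ckn^{-2}|u|^2$. For large $n$ the multiples of $|u|^2$ can be absorbed on the left, and (\ref{observe}) follows.

\emph{Step 3.} Let $\varepsilon>0$ be small, and put $J=\lfloor\varepsilon n\rfloor$, $d=\lceil1/\theta\rceil$ and $q=k+\lfloor J/2\rfloor$. Let $\mathcal B$ be the span of the $J$ vectors
\[
\sum_{0<l<2d}\sin^2(\pi l/2d)\,y_{k-2jd+l},\qquad j=1,\ldots,J .
\]
Their coefficient sequences have disjoint supports and second differences of size $O(\theta^2)$. Also $|\alpha_l-1/\sqrt2|\le\theta^2$ for $l\le k$. By (\ref{rec}), $|\chi^{-1}b|\le C|b|$ for $b\in\mathcal B$. In addition $|X|(b)\le5\varepsilon k|b|^2$.

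The space $\mathcal S=\mathcal B\oplus\operatorname{span}\{y_l:l\ge q\}$ has codimension at most $q-1-J$, and $P\mathcal S\subset\mathcal S$. Let $v\in P\mathcal S$ have the component $b$ in $\mathcal B$. Then $|b|^2=\chi^{-1}b\cdot\chi v$, so $|b|\le C|\chi v|$, and
\[
X(v)=|X|(v)-2|X|(b)\ge|X|(v)-C\varepsilon k|\chi v|^2 .
\]
If $\varepsilon$ is small in terms of $\eta$, then (\ref{observe}) gives
\[
X(v)+c_2G(v)\ge\tfrac12|X|(v)-C\varepsilon\eta k\,\cN_\theta(v).
\]
By Lemma \ref{count}, $C\varepsilon\eta k\cN_\theta\le\frac14|X|$ on a subspace of codimension at most $C_3(1+\varepsilon\eta n)$, where $C_3$ does not depend on $\varepsilon$ or $\eta$.

Choose $\eta=1/(8C_3)$, then $\varepsilon$, and then a lower bound for $n$, so that this codimension and that of Step 1 total at most $J/2$. By (\ref{start}), $K\ge q$ on a subspace of codimension at most $q-1-J/2\le k-1$. Hence $\mu_k\ge k+\lfloor J/2\rfloor\ge k+cn$.
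\end{proof}

\begin{proof}[Proof of (d)]
Here $n\to\infty$ and $\theta\to0$. For $k/2<j\le k$, parts (a) and (b) give $j+cn\le\mu_j\le2k$. Fix an integer $J$ and put
\[
b_j=y_j-J^{-1}\sum_{s=1}^Jy_{j-2s}.
\]
Then $|b_j-y_j|=J^{-1/2}$, $|(A-j)b_j|\le2J$, and $|f_{b_j}|\le2J|\sin\varphi|$. By (\ref{loc3}), $B(b_j)\le CJ^2n\theta^{1/3}$. Pairing the equation for $\psi_j$ with $b_j$ gives
\[
cn\,|\psi_j\cdot b_j|\le2J+C\sqrt{B(\psi_j)B(b_j)} .
\]
By (\ref{reduce2}), orthonormality and (\ref{loc3}),
\[
\sum_{j\le k}B(\psi_j)\le C\sum_{l\le Lk}B(y_l)\le Ckn .
\]
The Cauchy--Schwarz inequality now yields
\[
\frac1k\sum_{k/2<j\le k}|\psi_j\cdot y_j|\le J^{-1/2}+CJ/n+CJ\theta^{1/6}.
\]
Let $N\to\infty$ and then $J\to\infty$. The statement for $\tilde y_j$ follows from (\ref{cheb}).
\end{proof}

\section{Discussion and Conclusions}

The linear spectrum found in \cite{ajp} holds to leading order for the Gaussian ensembles themselves, at every fixed $\beta$, for all modes with $k=o(N)$. By $cA\le K\le CA$, the harmonic approximation also gives the variance of every linear combination of the ordered levels to within a factor depending only on $\beta$. This includes sums of consecutive spacings anywhere in the spectrum.

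The size of the correction has a simple interpretation. For $k\ge N^{1/3}$, about $n=k^{3/2}N^{-1/2}$ levels near each edge have a spacing at least as large as the local wavelength of the $k$-th mode. Anharmonic effects on these levels are not small, and they make the mode stiffer. The resulting shift is comparable to the separation between neighbouring modes when $k$ is of order $N^{1/3}$. Beyond that point the true modes part from the Chebyshev polynomials, in the averaged sense of (d), although by (\ref{cheb}) the harmonic modes remain close to them for $k\ll N^{2/5}$.

Some questions are left open. We have not shown that $(\mu_k-k)/n$ has a limit for $N^{1/3}\ll k\ll N$, and we do not claim that the rates in (c) are optimal. It would also be of interest to prove (d) for each mode separately, and to determine how the constants depend on $\beta$.

\end{document}
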